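# Compressive Sampling Matching Pursuit: the Optimal Condition in terms of $\delta_{2s}$

Claude

*Autonomous unpublished manuscript*

**Abstract** The usual guarantees for the recovery of $s$-sparse vectors by compressive sampling matching pursuit involve the restricted isometry constant of order $4s$, and the best published condition is $\delta_{4s}<0.5102$. We show that the unmodified algorithm succeeds whenever $\delta_{2s}<1/3$, and that $1/3$ is optimal for every $s$. It also succeeds whenever $\delta_{3s}\le 0.55$, which improves the published condition in both order and constant, whereas it can fail when $\delta_{3s}=0.6$. The guarantees hold for complex vectors and tolerate sparsity defect and measurement error.

## 1 Introduction

Our concern is the recovery of an $s$-sparse vector $x\in\mathbb C^N$ from $y=Ax\in\mathbb C^m$ by the following algorithm of Needell and Tropp [9]. The operator $H_s$ retains $s$ entries of largest modulus and discards the rest. Ties may be broken arbitrarily, and $N\ge 2s$.

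**Compressive Sampling Matching Pursuit:** given an $s$-sparse $x^0$, and with $S^n:=\operatorname{supp}(x^n)$, repeat

$$T^n:=\text{a set of } 2s \text{ indices where } |A^*(y-Ax^n)| \text{ is largest},\tag{CSMP$_1$}$$
$$U^n:=S^n\cup T^n,\tag{CSMP$_2$}$$
$$u^n:=\operatorname{argmin}\{\|y-Az\|_2:\operatorname{supp}(z)\subseteq U^n\},\tag{CSMP$_3$}$$
$$x^{n+1}:=H_s(u^n).\tag{CSMP$_4$}$$

The original condition $\delta_{4s}\le0.1$ of [9] was relaxed to $\delta_{4s}<0.3843$ by Foucart [6, Theorem 5], the result that we set out to improve. The constant was later raised to $0.4782$ by Foucart and Rauhut [7], to $0.5$ by Song, Xia, and Liu [11], and to $0.5102$ by Zhao and Luo [12], who also asked for the optimal restricted isometry bound. For basis pursuit, the optimal condition of order $2s$ is known to be $\delta_{2s}<1/\sqrt2$ [3, 5].

We determine the optimal condition of order $2s$ for compressive sampling matching pursuit (Theorems 1 and 2). At order $3s$, we place the optimal constant in $[0.55,0.6]$ (Theorems 2 and 3). We do not find its exact value at orders $3s$ or $4s$.

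## 2 Restricted Isometry Constants

From now on, $\|\cdot\|$ is the $\ell_2$-norm, and $z_I$ agrees with $z$ on $I$ and vanishes elsewhere.

**Definition 1** ([4])**.** The constant $\delta_k$ of $A\in\mathbb C^{m\times N}$ is the least $\delta\ge0$ for which $\big|\|Az\|^2-\|z\|^2\big|\le\delta\|z\|^2$ holds for all $k$-sparse $z$. Equivalently, $\delta_k=\max_{|I|\le k}\|A_I^*A_I-\mathrm{Id}\|_{2\to2}$.

Given an order $k$ and a positive number $\delta\ge\delta_k$, we put

$$R:=\frac{\mathrm{Id}-A^*A}{\delta},\qquad B(z,z'):=\Re\langle Rz,z'\rangle,\qquad Q(z):=B(z,z).$$

The form $B$ is symmetric and real-bilinear, and

$$|B(z,z')|\le\|z\|\|z'\|\qquad\text{if }|\operatorname{supp}(z)\cup\operatorname{supp}(z')|\le k.\tag{1}$$

Appending zero rows and columns to $R$ preserves (1). We may therefore enlarge index sets with fictitious indices, at which all vectors vanish.

Larger supports will be handled by averaging over subsets, a device used for instance in [6, Proposition 1] and [2, 3]. If $z$ is supported on a set of size $n$ and $I$ is a uniformly random subset of size $j$, then $\mathbb Ez_I=(j/n)z$ and $\mathbb E\|z_I\|^2=(j/n)\|z\|^2$. Moreover, any quadratic form $F$ and any random vector $Y$ satisfy

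$$\mathbb EF(Y)=F(\mathbb EY)+\mathbb EF(Y-\mathbb EY).\tag{2}$$

The next result controls least squares on $3s$ columns by means of $\delta_{2s}$ alone.

**Proposition 1.** *Assume that $\delta_{2s}\le1/3$. Let $z$ be supported on a set $U$ with $|U|\le3s$, and let $\chi:=(A^*Az)_U$. For every integer $q$ with $s\le q\le3s$,*

$$\max_{|V|\le q}\|z_V\|\le3\max_{|I|\le q}\|\chi_I\|.$$

*Proof.* Take $k=2s$ and $\delta=1/3$, and call $b$ the maximum on the right. We may assume that $|U|=3s$, $V\subseteq U$, and $|V|=q$. Set $\theta:=s/q$.

Split $U$ into three sets of size $s$, the first of them inside $V$, and write $z=z_1+z_2+z_3$ accordingly. By (1),

$$\begin{aligned}B(z+z_1,z)&=\sum_{i=2,3}\Big(\frac54Q(z_1+z_i)-\frac14Q(z_1-z_i)\Big)+2B(z_2,z_3)\\&\le\frac52\|z\|^2+\frac12\|z_1\|^2.\end{aligned}$$

Averaging over the choice of the first set gives

$$B(z+\theta z_V,z)\le\frac52\|z\|^2+\frac\theta2\|z_V\|^2.$$

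Averaging over the subsets of $U$ of size $q$ also gives $\|\chi\|^2\le3\theta b^2$. We now pair the equation $z=\frac13(Rz)_U+\chi$ with $z+\theta z_V$, and use $\alpha\beta\le\frac16\alpha^2+\frac32\beta^2$ twice:

$$\|z\|^2+\theta\|z_V\|^2\le\Big(\frac56\|z\|^2+\frac\theta6\|z_V\|^2\Big)+\Big(\frac16\|z\|^2+\frac{9\theta}2b^2\Big)+\Big(\frac\theta6\|z_V\|^2+\frac{3\theta}2b^2\Big).$$

The terms in $\|z\|^2$ cancel, leaving $\|z_V\|^2\le9b^2$. $\square$

In particular, $A_U$ is injective, so (CSMP$_3$) has a unique solution when $\delta_{2s}\le1/3$.

## 3 A Single Iteration

In this section, we record what each step of the algorithm provides. The arguments are those of [6, 7, 9, 12], except that we keep track of the proportion of the support that is missed.

Let $k\in\{2s,3s\}$, and let $\delta\ge\delta_k$ be positive. Let $y=Ax+e$, let $S$ index $s$ entries of $x$ of largest modulus, and set

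$$e':=Ax_{\overline S}+e,\qquad\varepsilon:=\sqrt{1+\delta}\,\|e'\|.$$

Thus $y=Ax_S+e'$, and $\|(A^*e')_I\|\le\varepsilon$ whenever $|I|\le k$. For a fixed $n$, we write $U:=U^n$ and

$$h:=x_S-x^n,\qquad w:=x_S-u^n,\qquad h^+:=x_S-x^{n+1},$$
$$M:=S\setminus U,\qquad\mu:=|M|/s,\qquad f:=x_M,\qquad V:=(S\cup S^{n+1})\setminus M.$$

Then $h_M=h^+_M=f$ and $w=f+w_U$. We also have $V\subseteq U$ and $|V|\le2s-|M|$. The normal equations of (CSMP$_3$) read

$$w_U=\delta(Rw)_U-(A^*e')_U.\tag{3}$$

**Lemma 1.** *For each integer $1\le\ell\le|M|$, there is a vector $t$, supported on a set $T'$ of size $\ell$ disjoint from $S\cup S^n$, such that*

$$\|t\|^2\le\frac{|M|}{\ell}\|f\|^2\qquad\text{and}\qquad\|f\|^2\le\delta B(f+t,h)+\varepsilon\|f+t\|.\tag{4}$$

*Proof.* Since $|T^n|=2s\ge|S\cup S^n|$, we have

$$|T^n\setminus(S\cup S^n)|\ge|(S\cup S^n)\setminus T^n|\ge|M|.$$

Pick $T'\subseteq T^n\setminus(S\cup S^n)$ of size $\ell$, and let $g:=A^*(y-Ax^n)=h-\delta Rh+A^*e'$. By (CSMP$_1$), $\|g_M\|\le\sqrt{|M|/\ell}\,\|g_{T'}\|$. Define

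$$t:=-\sqrt{|M|/\ell}\;\|f\|\,g_{T'}/\|g_{T'}\|,$$

or $t:=0$ if $g_{T'}=0$. Then $\Re\langle f+t,g\rangle\le0$. This gives (4), because $\langle f+t,h\rangle=\|f\|^2$ and $f+t$ is $2s$-sparse. $\square$

**Lemma 2.** *Let $c:=\|w_{S^{n+1}}\|$ and $d:=\|w_{V\setminus S^{n+1}}\|$, so that $c^2+d^2=\|w_V\|^2$. Then*

$$\|h^+_{S^{n+1}}\|=c\qquad\text{and}\qquad\|h^+\|^2\le\|f\|^2+c^2+\big(d+\sqrt{1-\mu}\,c\big)^2.$$

*Proof.* Put $D:=V\setminus S^{n+1}$ and $K:=S^{n+1}\setminus S$. The vector $h^+$ equals $f$ on $M$, $w$ on $S^{n+1}$, $w+u^n$ on $D$, and zero elsewhere. It is thus enough to show that $\|u^n_D\|^2\le(1-\mu)c^2$.

If $u^n_D\ne0$, then $|S^{n+1}|=s$, hence $|K|=|M|+|D|\le s$. No entry of $u^n$ on $D$ exceeds in modulus an entry on $K$, where $u^n=-w$. Therefore $\|u^n_D\|^2\le(|D|/|K|)\|w_K\|^2\le(1-\mu)c^2$. $\square$

## 4 The Condition of Order $2s$

In this section, we identify $1/3$ as the exact threshold for $\delta_{2s}$. By comparison, the condition of [12] and the inequality $\delta_{4s}\le3\delta_{2s}$ of [2] guarantee recovery only up to $\delta_{2s}\approx0.17$.

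**Theorem 1.** *Let $A\in\mathbb C^{m\times N}$ be a matrix with*

$$\delta_{2s}<\frac13.$$

*For every $s$-sparse $x\in\mathbb C^N$, the iterates of* (CSMP$_{1-4}$) *with $y=Ax$ tend to $x$. For arbitrary $x\in\mathbb C^N$ and $y=Ax+e$, with $S$ indexing $s$ entries of $x$ of largest modulus, they obey*

$$\|x^n-x_S\|\le\sqrt2\,\rho^n\|x^0-x_S\|+\tau\|Ax_{\overline S}+e\|,\qquad n\ge0,\tag{5}$$

*where $\rho:=\sqrt{3\delta_{2s}}<1$ and $\tau:=14/(1-\rho)$.*

*Remark 1.* The hypothesis allows $\delta_{4s}$ to be arbitrarily close to $1$. Indeed, let $J$ be the $4s\times4s$ matrix of ones and let $\delta<1/3$. If $A^*A=(1+\delta)\mathrm{Id}-(\delta/s)J$, then $\delta_{2s}=\delta$ and $\delta_{4s}=3\delta$. Hence no condition $\delta_{4s}<C$ with $C<1$ covers all the matrices of Theorem 1.

*Proof.* Take $k=2s$ and a positive $\delta$ with $\delta_{2s}\le\delta<1/3$. We measure progress by a weighted error, in which the entries on the current support count twice:

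$$\Delta_n^2:=\|x_S-x^n\|^2+\|(x_S-x^n)_{S^n}\|^2.$$

With

$$\psi:=\begin{cases}9/2&\text{if }\mu\le1/2,\\5-2\mu&\text{if }\mu>1/2,\end{cases}$$

we shall prove the two inequalities

$$\Delta_{n+1}\le\sqrt\psi\,\|f\|+6\varepsilon,\tag{6}$$
$$\sqrt\psi\,\|f\|\le\sqrt{3\delta}\,\Delta_n+6\varepsilon.\tag{7}$$

Together they give $\Delta_{n+1}\le\sqrt{3\delta}\,\Delta_n+14\|e'\|$, since $12\sqrt{4/3}<14$. As $\|x_S-x^n\|\le\Delta_n\le\sqrt2\|x_S-x^n\|$, we obtain (5) by iterating and letting $\delta$ decrease to $\delta_{2s}$.

*Proof of (6).* By (3), $(A^*Aw_U)_U=(\delta Rf-A^*e')_U$. On any set of size at most $q:=2s-|M|$, this vector has norm at most $\delta\|f\|+\varepsilon$. Proposition 1 then yields

$$\|w_V\|\le\|f\|+3\varepsilon.$$

By Lemma 2, $\Delta_{n+1}^2\le\|f\|^2+2c^2+(d+\sqrt{1-\mu}\,c)^2$. The last square is at most $3d^2+\frac32c^2$, and also at most $2d^2+2(1-\mu)c^2$. Using the first bound if $\mu\le1/2$ and the second one otherwise, we find

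$$\Delta_{n+1}^2\le\|f\|^2+(\psi-1)\|w_V\|^2.$$

The triangle inequality in $\mathbb R^2$ now gives $\Delta_{n+1}\le\sqrt\psi\,\|f\|+3\sqrt{\psi-1}\,\varepsilon$, which implies (6).

*Proof of (7).* We may assume that $f\ne0$. Write $h=f+a+b$, where $b:=h_{S^n}$ and $a$ is supported on $S\setminus(S^n\cup M)$. Then

$$\Delta_n^2=\|f\|^2+\|a\|^2+2\|b\|^2.$$

Enlarge $S^n$ to size $s$ with fictitious indices, and let $I$ be a uniformly random subset of it of size $j:=\lceil s/2\rceil$.

Suppose first that $\mu\le1/2$, so that $|M|\le s-j$. Apply Lemma 1 with $\ell=|M|$. The vectors $f+t$ and $f+a+(s/j)b_I$ are jointly supported on at most $s+j+|M|\le2s$ indices. The second one has mean $h$ and mean square norm at most $\Delta_n^2$. Hence (1) gives

$$B(f+t,h)\le\sqrt2\,\|f\|\,\Delta_n.$$

By (4), $\|f\|\le\sqrt2(\delta\Delta_n+\varepsilon)$, that is, $\sqrt\psi\,\|f\|\le3\delta\Delta_n+3\varepsilon$. This implies (7).

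Suppose now that $\mu>1/2$, so that $|M|\ge j$. Apply Lemma 1 with $\ell=j$. We claim that

$$2B(f+t,h)\le\Delta_n^2+(1+2\mu)\|f\|^2.\tag{8}$$

Consider $P(z):=\|z\|^2+Q(z)$, which satisfies $0\le P(z)\le2\|z\|^2$ for $2s$-sparse $z$. The nonnegativity of this form also underlies the analysis of damped hard thresholding in [8]. Let $\xi:=b_I-(j/s)b$, which is $s$-sparse and has mean zero. The vector

$$h-f-t+(s/j)\xi=a+(s/j)b_I-t$$

has at most $s-|M|+2j\le2s$ nonzero entries. From (2) and $s/j\le2$, we deduce

$$P(h-f-t)\ge-4\,\mathbb EP(\xi).\tag{9}$$

Next, draw a uniformly random subset $I'\subseteq T'$ of size $s-j$ and toss a fair coin, independently of each other and of $I$. Define

$$Y:=\begin{cases}2b_I+(2j/s)\,t_{I'}&\text{on heads},\\2(b-b_I)+(2j/s)\,t&\text{on tails}.\end{cases}$$

This vector is always $s$-sparse, and

$$\mathbb EY=b+t,\qquad\mathbb E\|Y\|^2=2\|b\|^2+\frac{2j}s\|t\|^2\le2\|b\|^2+2\mu\|f\|^2.$$

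Moreover, $Y-\mathbb EY=\pm2\xi+\omega$, where the sign and $\omega$ depend only on the coin and on $I'$. The vector $\omega$ is supported on $S^n\cup T'$, so it is $2s$-sparse. It follows that

$$\mathbb EP(Y-\mathbb EY)=4\,\mathbb EP(\xi)+\mathbb EP(\omega)\ge4\,\mathbb EP(\xi).$$

The vector $2f+a+Y$ is $2s$-sparse and has mean $h+f+t$. Applying (2) to it gives

$$P(h+f+t)\le2\big(\Delta_n^2+(3+2\mu)\|f\|^2\big)-4\,\mathbb EP(\xi).\tag{10}$$

Since $P(h+f+t)-P(h-f-t)=4\|f\|^2+4B(f+t,h)$, subtracting (9) from (10) proves (8).

We insert (8) into (4) and multiply by $6$. In view of $3\delta\le1$ and $\|f+t\|\le\sqrt3\,\|f\|\le\sqrt\psi\,\|f\|$, we obtain

$$\psi\|f\|^2\le3\delta\Delta_n^2+6\varepsilon\sqrt\psi\,\|f\|.$$

This quadratic inequality in $\sqrt\psi\,\|f\|$ implies (7). $\square$

The constant $1/3$ cannot be increased for any $s$. Nor can it be increased, uniformly in $s$, by insisting on the customary start $x^0=0$. This is the case $\nu=2$ of the next theorem, which is proved in the Appendix.

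**Theorem 2.** *Let $(\nu,\delta_*)$ be $(2,1/3)$ or $(3,3/5)$, and let $\delta>\delta_*$. All runs below use $y=Ax$.*

*(a) For every $s\ge1$, there are a real $(4s-1)\times4s$ matrix $A$ with $\delta_{\nu s}<\delta$ and $s$-sparse vectors $x\ne x^0$ such that $x^n=x^0$ for all $n$, however ties are broken. If ties may be broken unfavorably, one can have $\delta_{\nu s}=\delta_*$.*

*(b) For every large enough $s$, there are a real $(5s-3)\times(5s-2)$ matrix $A$ with $\delta_{\nu s}<\delta$ and an $s$-sparse $x$ such that the iterates from $x^0=0$ satisfy $x^n=x^2\ne x$ for all $n\ge2$, however ties are broken.*

## 5 The Condition of Order $3s$

Neither of the conditions $\delta_{2s}<1/3$ and $\delta_{4s}<0.5102$ implies the other. In this section, we give a condition which, because $\delta_{3s}\le\delta_{4s}$, is weaker than each of those in [6, 7, 9, 11, 12].

**Theorem 3.** *Let $A\in\mathbb C^{m\times N}$ be a matrix with*

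$$\delta_{3s}\le0.55.$$

*For every $s$-sparse $x\in\mathbb C^N$, the iterates of* (CSMP$_{1-4}$) *with $y=Ax$ tend to $x$. For arbitrary $x\in\mathbb C^N$ and $y=Ax+e$, with $S$ as in Theorem 1, they obey*

$$\|x^n-x_S\|\le0.99^n\|x^0-x_S\|+1000\,\|Ax_{\overline S}+e\|,\qquad n\ge0.\tag{11}$$

*Remark 2.* It was suggested in [6] to compare conditions $\delta_k<\delta$ through the ratio $k/\delta^2$, a heuristic measure of the number of random measurements required. This ratio is about $27.1s$ for [6], $15.4s$ for [12], $18s$ for Theorem 1, and $9.9s$ for Theorem 3. The constants in (11) are computed for the extreme value $0.55$ and are not optimized.

*Proof.* Take $k=3s$ and $\delta=0.55$, and let $\gamma:=1/\delta=20/11$. The idea is to link steps (CSMP$_1$) and (CSMP$_3$) through the quantity $\|f\|^2-Q(f)$, which the former bounds from above and the latter from below.

We begin with the upper bound. Setting $r:=h-f$, we claim that

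$$\|f\|^2-Q(f)\le1.225\|r\|^2-0.03\|f\|^2+5.2\,\varepsilon\|f\|.\tag{12}$$

This is clear if $f=0$. Otherwise, apply Lemma 1 with $\ell=|M|$. Put $z:=r+t$ and $z_\pm:=f+(1\pm1/\sqrt2)z$. Expanding both sides shows that

$$2B(f+t,h)=Q(f)+B(z_+,z_-)-\frac12Q(r-t).$$

The vectors $f,r,t$ have disjoint supports of total size at most $3s$. Therefore

$$\begin{aligned}2B(f+t,h)-Q(f)&\le\frac3{14}\|z_+\|^2+\frac76\|z_-\|^2+\frac12\|z\|^2\\&=\frac{29}{21}\|f\|^2+\frac{54-20\sqrt2}{21}\|z\|^2\\&\le1.381\|f\|^2+1.225\big(\|r\|^2+\|f\|^2\big).\end{aligned}$$

On the other hand, (4) gives $2B(f+t,h)\ge2\gamma\|f\|^2-2\sqrt2\,\gamma\varepsilon\|f\|$. As $2\gamma>3.636$ and $2\sqrt2\,\gamma<5.2$, inequality (12) follows.

Next, Lemma 2 gives

$$\|h^+\|^2\le\|f\|^2+\lambda\|w_V\|^2,\tag{13}$$

where $\lambda$ is the larger root of $X^2-(3-\mu)X+1$. We have

$$\lambda\le\frac{3+\sqrt5}2\qquad\text{and}\qquad\lambda\le\frac43(2-\mu).\tag{14}$$

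The first bound is the thresholding constant of [10, 12]. The second holds because $\frac43(2-\mu)$ lies to the right of the vertex of the polynomial, whose value there is $(1-2\mu)^2/9\ge0$.

We turn to the lower bound, namely

$$\frac54\lambda\|w_V\|^2\le\|f\|^2-Q(f)+4\gamma\varepsilon\|w_U\|.\tag{15}$$

Enlarge $U$ to size $3s$, and then $V$ inside $U$ to size $2s-|M|$. The set $Z:=U\setminus V$ has size $(1+\mu)s$. Let $p:=\alpha w_V+\beta w_Z$, with $\alpha,\beta\in[0,2]$ to be chosen.

If $I$ is a uniformly random subset of $Z$ of size $s$, then $f+\alpha w_V+\beta(1+\mu)w_I$ is $3s$-sparse with mean $f+p$. Its deviation from the mean is supported on $Z$ and has mean square norm $\mu\beta^2\|w_Z\|^2$. By (1) and (2),

$$Q(f+p)\le\|f\|^2+\|p\|^2+2\mu\beta^2\|w_Z\|^2.$$

We also have $Q(f+p)=Q(f)+2B(p,w)+B(p,p-2w_U)$, while (3) gives $B(p,w)\ge\gamma\Re\langle p,w_U\rangle-\gamma\varepsilon\|p\|$. Since $\|p\|\le2\|w_U\|$, the right-hand side of (15) is at least

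$$\Gamma:=2\gamma\Re\langle p,w_U\rangle-\|p\|^2-\|p\|\,\|p-2w_U\|-2\mu\beta^2\|w_Z\|^2.$$

If $\mu\le(\gamma-1)/2$, we take $\alpha=\beta=2$. Then

$$\Gamma=4(\gamma-1)\|w_U\|^2-8\mu\|w_Z\|^2\ge\frac{36}{11}\|w_V\|^2,$$

and (15) follows from (14), because $\frac{36}{11}>3.2727>\frac54\cdot\frac{3+\sqrt5}2$.

If $\mu>(\gamma-1)/2$, we define $\kappa>0$ by $(\gamma^2-1)\kappa+2(\gamma-1)=4\mu$. The inequality $\|p\|\,\|p-2w_U\|\le\frac\kappa2\|p\|^2+\frac1{2\kappa}\|p-2w_U\|^2$ gives

$$\Gamma\ge\phi_0(\alpha)\|w_V\|^2+\phi_\mu(\beta)\|w_Z\|^2,$$

where

$$\phi_\sigma(X):=2\Big(\gamma+\frac1\kappa\Big)X-\Big(\frac{(1+\kappa)^2}{2\kappa}+2\sigma\Big)X^2-\frac2\kappa.$$

For $\sigma\ge0$, this quadratic has maximum

$$\frac{8(\mu-\sigma)}{(1+\kappa)^2+4\sigma\kappa},\qquad\text{attained at}\quad X=\frac{2(\gamma\kappa+1)}{(1+\kappa)^2+4\sigma\kappa}\in[0,2].$$

Choosing the maximizers for $\alpha$ and $\beta$, we obtain $\Gamma\ge8\mu(1+\kappa)^{-2}\|w_V\|^2$. Furthermore,

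$$\frac{(1+\kappa)^2}{8\mu}=\frac{16\mu+8(\gamma-1)^2+(\gamma-1)^4/\mu}{8(\gamma^2-1)^2}\le\frac{16\mu+8}{42},$$

since $8(\gamma-1)^2+2(\gamma-1)^3<8$ and $8(\gamma^2-1)^2>42$. By (14) and $(2-\mu)(16\mu+8)\le25$,

$$\lambda\,\frac{(1+\kappa)^2}{8\mu}\le\frac43\cdot\frac{25}{42}<\frac45.$$

Thus (15) holds in this case too.

It remains to bound $\|w_U\|$. Applying (1) on $M\cup V$ and on $M\cup Z$ gives $\|(Rf)_U\|\le\sqrt2\,\|f\|$. Hence (3) implies $(1-\delta)\|w_U\|\le\sqrt2\,\delta\|f\|+\varepsilon$, so that

$$4\gamma\varepsilon\|w_U\|\le12.6\,\varepsilon\|f\|+17\varepsilon^2.$$

Combining this with (12), (13), and (15), and recalling that $\|h\|^2=\|f\|^2+\|r\|^2$, we arrive at

$$\|h^+\|^2\le0.976\|f\|^2+0.98\|r\|^2+15\,\varepsilon\|f\|+14\,\varepsilon^2\le\big(0.99\|h\|+8\varepsilon\big)^2.$$

Since $8\varepsilon\le10\|e'\|$, induction on $n$ gives (11). $\square$

## Appendix: Proof of Theorem 2

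The examples rest on a projector with a one-dimensional kernel, as do the counterexamples for basis pursuit in [1, 2, 5]. When $y=Ax$, the iterates depend on $A$ only through $A^*A$, and they are unchanged when $A$ is rescaled. It therefore suffices to construct real $N\times N$ matrices of rank $N-1$. These can afterwards be rescaled, and replaced by $(N-1)\times N$ matrices with the same Gram matrix.

Let $M,K,Z$ be disjoint sets of sizes $\ell,\ell,2s$. Given $c\ge1$, let $v$ be the unit vector that equals $c\zeta$ on $M\cup K$, equals $\zeta>0$ on $Z$, and vanishes elsewhere. Set $\Pi:=\mathrm{Id}-vv^*$ and $a:=\|v_{M\cup K}\|^2$. Then

$$\Pi v_{M\cup K}=(1-a)\,v_{M\cup K}-a\,v_Z,\qquad\frac a{1-a}=\frac{\ell c^2}s.\tag{16}$$

Consequently, if $\ell c>s$, the entries of this vector on $Z$ are strictly larger in modulus than all the others. If $\ell c=s$, they tie with those on $M\cup K$.

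For $|I|=\nu s$, the Gram matrix of the columns of $\sqrt{1+\delta_*}\,\Pi$ indexed by $I$ has the eigenvalues

$$1+\delta_*\qquad\text{and}\qquad(1+\delta_*)(1-\|v_I\|^2).\tag{17}$$

The second one equals $1-\delta_*$ when $\|v_I\|^2=\nu/4$.

*(a)* Take $\ell=s$, $N=4s$, $A=\Pi$, $x=v_M$, and $x^0=-v_K$. If $c>1$, then (16) forces $T^0=Z$, so $U^0=K\cup Z$. The matrix $A_{U^0}$ is injective and $y=-Av_{K\cup Z}$. Hence $u^0=-v_{K\cup Z}$, and $x^1=-v_K=x^0$. If $c=1$, the same choices are admissible ways of breaking the ties.

By (17), the rescaled matrix has $\delta_{\nu s}=\delta_*$ when $c=1$, and $\delta_{\nu s}<\delta$ when $c$ is close enough to $1$.

*(b)* We use two very large entries of $x$ to steer the algorithm into the same trap. Take $s\ge3$, $\ell=s-2$, and $c=(s+1)/(s-2)$. Add to $M\cup K\cup Z$ a set $L$ of $s$ new indices and two more indices $i,j$, so that $N=5s-2$.

Partition $K\cup Z$ into sets $X$ and $Y$ of sizes $s-1$ and $2s-1$. Choose real vectors $p,q$ orthogonal to $v$, with supports exactly $X\cup L$ and $Y$. With $\mathrm e_i,\mathrm e_j$ denoting canonical basis vectors, define

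$$A:=\Pi+\eta\,(p\,\mathrm e_i^*+q\,\mathrm e_j^*),\qquad x:=\alpha\mathrm e_i+\beta\mathrm e_j+v_M.$$

We choose $\eta>0$ small, then $\beta$ large, and then $\alpha$ large. The kernel of $A$ is spanned by $v$, and

$$A^*A\mathrm e_i=(1+\eta^2\|p\|^2)\,\mathrm e_i+\eta p,\qquad A^*A\mathrm e_j=(1+\eta^2\|q\|^2)\,\mathrm e_j+\eta q.$$

Each of these two vectors has exactly $2s$ nonzero entries. Starting from $x^0=0$, the algorithm proceeds as follows.

- Since $\alpha$ is large, $U^0=T^0=\{i\}\cup X\cup L$. The column $A\mathrm e_j$ is orthogonal to the columns indexed by $U^0$. Hence $u^0=\alpha\mathrm e_i+z$, where $z$ is the least-squares solution on $U^0$ for the data $Av_M$ and does not depend on $\alpha,\beta$. As $\eta\to0$, $z$ tends to $-\|v_M\|^2(1-\|v_X\|^2)^{-1}v_X$. Therefore $S^1=\{i\}\cup X$.

- The error $x-x^1$ is the sum of $\beta\mathrm e_j$ and a vector independent of $\alpha,\beta$. Since $\beta$ is large, $T^1=\{j\}\cup Y$, so $U^1=\{i,j\}\cup K\cup Z$. The vector $x-v$ is supported on $U^1$ and fits the data exactly, and $A_{U^1}$ is injective. Hence $u^1=x-v$ and $x^2=\alpha\mathrm e_i+\beta\mathrm e_j-v_K$.

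- Now $x-x^2=v_{M\cup K}$. Since $\ell c>s$ and $\eta$ is small, (16) forces $T^2=Z$. Thus $U^2=U^1$ and $x^3=x^2\ne x$, and the iterates never move again.

Finally, $\max_{|I|=\nu s}\|v_I\|^2\to\nu/4$ as $s\to\infty$. By (17), the matrix $\sqrt{1+\delta_*}\,A$ has $\delta_{\nu s}<\delta$ once $s$ is large and $\eta$ is small. $\square$

## References

1. Cai, T.T., Wang, L., Xu, G.: New bounds for restricted isometry constants. IEEE Trans. Inf. Theory **56**, 4388–4394 (2010).
2. Cai, T.T., Zhang, A.: Sharp RIP bound for sparse signal and low-rank matrix recovery. Appl. Comput. Harmon. Anal. **35**, 74–93 (2013).
3. Cai, T.T., Zhang, A.: Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. IEEE Trans. Inf. Theory **60**, 122–132 (2014).
4. Candès, E., Tao, T.: Decoding by linear programming. IEEE Trans. Inf. Theory **51**, 4203–4215 (2005).
5. Davies, M.E., Gribonval, R.: Restricted isometry constants where $\ell^p$ sparse recovery can fail for $0<p\le1$. IEEE Trans. Inf. Theory **55**, 2203–2214 (2009).
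6. Foucart, S.: Sparse recovery algorithms: sufficient conditions in terms of restricted isometry constants. In: Approximation Theory XIII: San Antonio 2010, pp. 65–77. Springer (2012).
7. Foucart, S., Rauhut, H.: A Mathematical Introduction to Compressive Sensing. Birkhäuser (2013).
8. Garg, R., Khandekar, R.: Gradient descent with sparsification: an iterative algorithm for sparse recovery with restricted isometry property. In: Proc. 26th International Conference on Machine Learning, pp. 337–344 (2009).
9. Needell, D., Tropp, J.A.: CoSaMP: iterative signal recovery from incomplete and inaccurate samples. Appl. Comput. Harmon. Anal. **26**, 301–321 (2009).
10. Shen, J., Li, P.: A tight bound of hard thresholding. arXiv:1605.01656.
11. Song, C.-B., Xia, S.-T., Liu, X.-J.: Improved analyses for SP and CoSaMP algorithms in terms of restricted isometry constants. arXiv:1309.6073.
12. Zhao, Y.-B., Luo, Z.-Q.: Improved RIP-based bounds for guaranteed performance of two compressed sensing algorithms. arXiv:2007.01451.
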